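# The Limits of Proximal Methods for Identifying Active Manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract**

Hare showed that one proximal subproblem identifies the active manifold of a prox-regular partly smooth set from sufficiently accurate data at a nondegenerate critical point. We ask how much less accuracy suffices when more subproblems are solved. A rule has *loss* $\gamma$ if it tolerates errors up to $1/\gamma$ times the margin of nondegeneracy. We consider sets in $\mathbf R^n$ that are uniformly prox-regular with modulus $\kappa$ and are accessed through projections. Hare's subproblem, optimally tuned, has loss $2\kappa+O(1)$. We prove that every randomized rule with loss $\gamma<\sqrt2\kappa$ needs at least $\frac23(\sqrt2\kappa/\gamma)^{n-3}-1$ projections, even for three smooth constraints and a nondegenerate strict local minimizer. For large $\kappa$ and $\gamma$, both the threshold and the base of the exponential are asymptotically sharp. In particular, for any fixed $\lambda>\sqrt2$ and all large $\kappa$, loss $\lambda\kappa$ is attained with a number of projections independent of $n$ and $\kappa$.

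**Key words:** Active Constraint Identification, Prox-regular, Partly Smooth, Oracle Complexity

**AMS 2020 Subject Classification:** Primary: 90C26, 90C60. Secondary: 49J52, 65K05.

## 1 Introduction

Consider the problem
$$\min\{f(x):x\in S\},\qquad S=\{x\in\mathbf R^n: g_i(x)\le0,\ i=0,1,\dots,m\}.$$
An algorithm supplies a point $x$ near a critical point $\bar x$, and a vector $v$ near the normal $\bar v=-\nabla f(\bar x)$. We want to learn which constraints are active at $\bar x$ or, for a general closed set $S$, to find a point on its active manifold.

Al-Khayyal and Kyparisis [1] did this with a linear subproblem, for strict critical points of convex sets. Hare [7] added a quadratic term, obtaining
$$p\in\operatorname{argmin}_p\Big\{-\langle v,p\rangle+\frac r2|p-x|^2:p\in S\Big\}=\mathrm P_S(x+v/r).\tag{1}$$

**Theorem 1.1** [7, Thm 2.7] *Let $S$ be prox-regular at $\bar x$ and partly smooth there relative to $\mathcal M$, and let $\bar v\in\operatorname{rint}N_S(\bar x)$. If $r$ is large enough, then every solution of (1) lies on $\mathcal M$ once $(x,v)$ is close enough to $(\bar x,\bar v)$.*

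The examples in [7] show that the quadratic term cannot be dropped. They leave open whether another procedure could succeed from much worse data, and hence much earlier in the run of the algorithm.

There is a natural benchmark. Suppose every pair $(p,w)$ with $w\in N_S(p)$ at distance less than $\delta$ from $(\bar x,\bar v)$ has $p\in\mathcal M$. Say that a rule has *loss* $\gamma$ if it succeeds whenever the error in $(x,v)$ is less than $\delta/\gamma$. With complete knowledge of $S$, loss 2 is always attainable: select the pair $(p,w)$ nearest to the data.

We study rules that learn about $S$ by solving subproblems of the form (1), with any centres, vectors and parameters. Let $\kappa$ be a uniform modulus of prox-regularity (Definition 1.2). We prove the following.

- The best loss of a single step (1) lies between $2\kappa$ and $2\kappa+\sqrt2$. We compute it exactly for every $r$ (Corollary 4.4).
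- Loss $\gamma<\sqrt2\kappa$ requires at least $\frac23(\sqrt2\kappa/\gamma)^{n-3}-1$ subproblems (Theorem 2.4). This is the main result.
- As $\kappa$ and $\gamma$ grow, neither occurrence of $\sqrt2$ in that bound can be increased (Corollaries 3.4 and 3.5).

Thus, for large $\kappa$, boundedly many subproblems enlarge the error tolerated by Hare's method by a factor arbitrarily close to $\sqrt2$. Any fixed larger factor costs exponentially many.

Explicit identification radii and iteration bounds for particular methods appear in [12, 15, 21], and an extension to set-valued operators in [18]. The number $\delta$ quantifies identifiability in the sense of [4]. It is analogous to the margins of [15, 21] and to the radius of active-set stability of [3]. These works give sufficient conditions for identification. The closest impossibility result we know is due to Curtis, Robinson and Zebiane [2, Thm 4.3], and concerns noisy constraint values at a degenerate minimizer. Our evaluations are exact and our minimizer is nondegenerate.

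Hiding a perturbation in a random direction is a classical device [14]. Kornowski and Shamir [10] proved a related exponential bound for approaching approximately stationary points of Lipschitz functions. Here prox-regularity limits what can be hidden, and the task is to find that limit exactly.

After fixing definitions, we prove the lower bound in Section 2 and match it in Section 3. Section 4 treats a single step.

### 1.1 Notation and Definitions

We write $N_S$ for the limiting normal cone and $\mathrm P_S$ for the projection, as in [19], and $t_+=\max\{t,0\}$. Pairs carry the norm $|(x,v)|^2=|x|^2+|v|^2$. For prox-regularity and partial smoothness see [7, 11, 17]. A set defined by finitely many $\mathcal C^2$ inequalities has both properties wherever the active gradients are linearly independent. Its active manifold then consists of the feasible points with the same active set [7, Ex 2.2].

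**Definition 1.2 (Instances)** Let $\kappa\ge0$. A *$\kappa$-instance* consists of a closed set $S\subseteq\mathbf R^n$, objects $\mathcal M,\bar x,\bar v$ as in Theorem 1.1, and a *margin* $\delta>0$, such that for all $p\in S$ and $w\in N_S(p)$:

- **(M)** if $|(p,w)-(\bar x,\bar v)|<\delta$, then $p\in\mathcal M$;
- **(C)** if $|w|\le|\bar v|+3\delta$, then $\langle w,p'-p\rangle\le\frac\kappa2|p'-p|^2$ for all $p'\in S$.

Condition (M) holds for all small $\delta$ by [8, Thm 4.1]. Condition (C) is a uniform form of prox-regularity. It holds with $\kappa=0$ for convex sets, and with $\kappa=(|\bar v|+3\delta)/R$ if points within distance $R$ of $S$ have unique projections [17, Thm 4.1].

Other weightings of the errors in $x$ and $v$ are obtained by rescaling $f$. If $\nabla f$ is scaled to be 1-Lipschitz, then a large $\kappa$ means that the nonconvexity of the constraints dominates the curvature of the objective.

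**Definition 1.3 (Rules and loss)** A *rule* knows $n$ and $\kappa$ and receives data $(x,v)$. It adaptively, and possibly randomly, queries points $q\in\mathbf R^n$, receiving a point of $\mathrm P_S(q)$ each time. It then returns a point.

The rule has *loss* $\gamma$ if, on every $\kappa$-instance and for all data with
$$|(x,v)-(\bar x,\bar v)|<\delta/\gamma,$$
it returns a point of $\mathcal M$ with probability at least $2/3$, however ties in the projections are broken. We write $Q(n,\kappa,\gamma)$ for the least worst-case number of queries of such a rule.

## 2 Hiding a Partly Smooth Manifold

Let $n\ge4$. Write points of $\mathbf R^n$ as $(y,t)$, with $y=(s,\xi)\in\mathbf R\times\mathbf R^{n-2}$, and let $e=(1,0)\in\mathbf R^{n-1}$.

We shall perturb a flat boundary inside a cylinder $|\xi|<b$, making the slope on the axis as large as possible while keeping the curvature at least $-1$. The constant $\sqrt2$ comes from this problem.

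**Lemma 2.1 (A steep perturbation)** *Let $0<b<1$ and $0<\alpha<\sqrt2\,b$. There is a $\mathcal C^\infty$ function $h:\mathbf R^{n-1}\to[-\frac12,\frac12]$ such that*
$$\nabla^2h\succeq-I,\qquad h(s,\xi)=0\ \text{ for }|\xi|\ge b,\qquad|\nabla h(0)|=\alpha,\qquad\nabla^2h(0)\succ0.$$

**Proof:** Start from
$$\tilde h(y)=\max\Big\{-\tfrac12(1-|\xi|)_+^2,\ \ \tfrac12-\tfrac12|y+\sqrt2\,e|^2\Big\}.$$
This function has values in $[-\frac12,\frac12]$ and vanishes for $|\xi|\ge1$. Adding $\frac12|y|^2$ makes the second entry affine. It turns the first into $\frac12s^2+\chi(|\xi|)$, where $\chi(z)=z-\frac12$ for $z\le1$ and $\chi(z)=\frac12z^2$ for $z\ge1$. Since $\chi$ is convex and increasing, $\tilde h+\frac12|\cdot|^2$ is convex.

Choose $\alpha'<\sqrt2$ and $\theta>0$ with $\alpha(1+2\theta)\le b\alpha'$. For $|y|\le1$,
$$\tilde h(y)+\alpha's-\tilde h(0)\ \ge\ \big(\max\{|\xi|,-\sqrt2s\}+\alpha's\big)-\tfrac12|y|^2 .$$
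The bracket is positively homogeneous and is positive for $y\ne0$. After decreasing $\theta$, the minimum of $\tilde h+\langle\alpha'e,\cdot\rangle$ on the sphere $|y|=\theta$ therefore exceeds its value at 0.

This strict inequality survives two small changes. First, replace $\tilde h$ by its convolution $\hat h$ with a smooth probability density supported in a small ball about 0, of radius at most $\theta$. Second, replace $\alpha'e$ by a nearby vector $\zeta$ with $|\zeta|>\alpha'$. By Sard's theorem we may take $-\zeta$ to be a regular value of $\nabla\hat h$.

Then $\hat h+\langle\zeta,\cdot\rangle$ has a local minimizer $y_0$ with $|y_0|<\theta$. There $\nabla\hat h(y_0)=-\zeta$, and the Hessian is positive semidefinite and nonsingular. Moreover $\nabla^2\hat h\succeq-I$ everywhere, and $\hat h$ vanishes for $|\xi|\ge1+\theta$. Put $\lambda=\alpha/|\zeta|$, so that $\lambda(1+2\theta)\le b$. The function $h(y)=\lambda^2\hat h(y_0+y/\lambda)$ has all the stated properties. □

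We now build the hard sets. Fix $\kappa,\gamma>0$ and $\beta$ with
$$\frac{\gamma}{\sqrt2\kappa}<\beta<1.\tag{2}$$
Choose $b<\beta$ and $\alpha$ with $\gamma/\kappa<\alpha<\sqrt2b$, and take $h$ from Lemma 2.1.

Let $\psi:\mathbf R^{n-1}\to[-1,1]$ be a smooth function of $|\xi|$ alone, having the sign of $b-|\xi|$. We require $\psi=1$ for $|\xi|\le b/2$, $\psi=-1$ for $|\xi|\ge\beta$, and $|\nabla\psi|=1$ for $|\xi|=b$. Let $B=\sup\|\nabla^2\psi\|$. Choose $\rho<\kappa$ close to $\kappa$, then a small $\mu\in(0,1)$, and then $T$, so that
$$\rho(\alpha-2\mu)>\gamma,\qquad\rho':=\rho(1+\mu B)<\frac1T<\kappa.\tag{3}$$

The hidden information is a unit vector $u\in\mathbf R^{n-2}$ and an index $\iota\in\{1,2\}$. For a small $\epsilon>0$, write $\hat y=y/\epsilon-(0,u)$ and define
$$H_0(y)=\rho\epsilon^2h(\hat y),\qquad H_\iota(y)=H_0(y)+\mu\rho\epsilon^2\psi(\hat y),\qquad H_{3-\iota}(y)=H_0(y)-\mu\rho\epsilon^2 .$$
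Each $H_i$ satisfies $|H_i|\le2\rho\epsilon^2$ and $\nabla^2H_i\succeq-\rho'I$. The constraints are
$$g_0=(t+2T)(H_0(y)-t),\qquad g_i=(t+T)(H_i(y)-t)\quad(i=1,2).$$
Let $H=\max_iH_i$. When $2\rho\epsilon^2<T$, the feasible set is
$$S=\{t\ge H(y)\}\cup\{t\le-2T\}.$$
The lower half-space is there to intercept distant queries. Finally, put $\bar y=(0,\epsilon u)$ and
$$\mathcal M=\{(y,H(y)):\psi(\hat y)>0\},\qquad\bar x=(\bar y,H(\bar y)),$$
$$\bar v=(\rho\epsilon\nabla h(0),-1),\qquad\delta=\rho(\alpha-2\mu)\epsilon .$$
Neither $\bar v$ nor $\delta$ depends on $(u,\iota)$.

**Lemma 2.2 (The hard instances)** *For all small $\epsilon$ and all $(u,\iota)$, these objects form a $\kappa$-instance, with $0\in S$ and $|\bar x|<\delta/\gamma$. The active gradients are linearly independent at every feasible point, and the active set at $\bar x$ is $\{\iota\}$. The point $\bar x$ is a local minimizer of $f=-\langle\bar v,\cdot\rangle$ on $S$, satisfying strict complementarity and the second-order sufficient condition.*

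**Proof:** On the hyperplane $t=-2T$ only $g_0$ is active, and its gradient is nonzero. On the graph of $H$, an active $g_i$ has gradient equal to a positive multiple of $(\nabla H_i,-1)$. The active set there is $\{0\}$, $\{0,\iota\}$ or $\{\iota\}$, according as $\psi(\hat y)$ is negative, zero or positive. In the first two cases $\nabla H_0=0$, and in the second $|\nabla H_\iota|=\mu\rho\epsilon$. No constraint is active elsewhere in $S$. This proves linear independence, and hence prox-regularity and partial smoothness relative to $\mathcal M$.

Near $\bar x$ the set $S$ is the epigraph of $H_\iota$, with $\nabla H_\iota(\bar y)=\rho\epsilon\nabla h(0)$ and $\nabla^2H_\iota(\bar y)\succ0$. This gives $\bar v\in\operatorname{rint}N_S(\bar x)$ and the claims about $f$. Also $H(0)=0$, and by (3) we have $|\bar x|\le\epsilon+2\rho\epsilon^2<\delta/\gamma$ for small $\epsilon$.

To check (M), take $\epsilon$ so small that $\delta\le1$. Let $p\in S\setminus\mathcal M$ and $w\in N_S(p)$. If $p$ is not on the graph of $H$, then the last coordinate of $w$ is nonnegative, so $|w-\bar v|\ge1$. Otherwise $w=\lambda(\sigma,-1)$ with $\lambda\ge0$ and $|\sigma|\le\mu\rho\epsilon$. If $\lambda\ge2$, then again $|w-\bar v|\ge1$. If $\lambda<2$, then $|w-\bar v|\ge\rho\epsilon\alpha-2\mu\rho\epsilon=\delta$.

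To check (C), first let $p=(y,t)$ and $p'=(y',t')$ lie in the epigraph of $H$. A nonzero normal at $p$ has the form $w=\lambda(\sigma,-1)$, where $\sigma$ is a convex combination of active gradients $\nabla H_i(y)$ and $\lambda\le|w|$. Hence
$$\langle w,p'-p\rangle\le\lambda\big(\langle\sigma,y'-y\rangle-H(y')+H(y)\big)\le\tfrac12\rho'|w|\,|p'-p|^2.\tag{4}$$
If both points lie in the lower half-space, then $\langle w,p'-p\rangle\le0$. If they lie in different components, then $|p'-p|\ge2(T-\rho\epsilon^2)$, so
$$\langle w,p'-p\rangle\le\frac{|w|\,|p'-p|^2}{2(T-\rho\epsilon^2)}.$$
Since $|\bar v|+3\delta\to1$ as $\epsilon\to0$, condition (C) follows from (3). □

Next we show that the hidden information can be seen only from the cylinder
$$Z_u=\{(s,\xi,t):|\xi-\epsilon u|\le\beta\epsilon\},$$
which contains $\mathcal M$.

**Lemma 2.3 (Uninformative queries)** *Let $S_0=\{t\ge0\}\cup\{t\le-2T\}$, and let $q\notin Z_u$. Then $\mathrm P_S(q)=\mathrm P_{S_0}(q)$. Moreover, near $q$ the constraints agree with fixed functions that do not depend on $(u,\iota)$.*

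**Proof:** Let $q=(y,t)$. Near $y$ we have $H_0=0$ and $H_1=H_2=-\mu\rho\epsilon^2$, which proves the second claim.

The first claim is clear unless $-2T<t<0$. Every point $(y',t')$ of the epigraph satisfies $t'\ge H_0(y')\ge-\frac{\rho}2|y'-y|^2$. For $-T\le t<0$ this gives
$$|(y',t')-(y,t)|^2\ \ge\ (1-\rho T)|y'-y|^2+t'^2+t^2 .$$
As $\rho T<1$, the unique nearest point of the epigraph is $(y,0)$, and the claim follows.

In particular, the closed ball of radius $T$ about $(y,-T)$ meets the epigraph only at $(y,0)$. For $-2T<t<-T$, the closed ball about $q$ through $(y,-2T)$ lies inside that ball and omits $(y,0)$. So both projections equal $\{(y,-2T)\}$. □

We can now prove the main result. It allows the rule more information than Definition 1.3 does, and it also covers rules that only name the active set.

**Theorem 2.4 (Exponential lower bound)** *Let $n\ge4$, and let $\kappa,\gamma>0$ and $\beta$ satisfy (2). Draw $u$ and $\iota$ uniformly and independently, and form the instance of Lemma 2.2 with data $(x,v)=(0,\bar v)$. Consider any randomized rule that knows $f$ and $\delta$ and makes at most $N$ queries. Let each query $q$ reveal $\mathrm P_S(q)$, together with the values and all derivatives of the constraints at $q$. Then:*

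*(i) the rule returns a point of $\mathcal M$ with probability at most $(N+1)\beta^{n-3}$;*

*(ii) the rule names the active set at $\bar x$ with probability at most $\frac12+N\beta^{n-3}$.*

*Consequently, whenever $0<\gamma<\sqrt2\kappa$,*
$$Q(n,\kappa,\gamma)\ \ge\ \frac23\Big(\frac{\sqrt2\,\kappa}{\gamma}\Big)^{n-3}-1 .$$

**Proof:** A fixed point $(s,\xi,t)$ lies in $Z_u$ exactly when $u$ lies in the ball of radius $\beta$ about $\xi/\epsilon$. Such unit vectors $u$ belong to the boundary of the intersection of that ball with the unit ball of $\mathbf R^{n-2}$. Surface area is monotone under inclusion of convex bodies, so this event has probability at most $\beta^{n-3}$.

Fix the random choices of the rule, and run it against the fixed answers described in Lemma 2.3. This produces at most $N$ queries and an output, none of which depends on $(u,\iota)$. Except with probability $N\beta^{n-3}$, all these queries miss $Z_u$. In that case, by induction on the queries, the true run coincides with this one.

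The fixed output point lies in $\mathcal M\subseteq Z_u$ with probability at most $\beta^{n-3}$. A fixed index set equals $\{\iota\}$ with probability at most $\frac12$. Averaging over the random choices proves (i) and (ii).

The error in the data is $|\bar x|<\delta/\gamma$. A rule with loss $\gamma$ must therefore have $(N+1)\beta^{n-3}\ge\frac23$. Now let $\beta$ decrease to $\gamma/(\sqrt2\kappa)$. □

Part (ii) applies in particular to tests built from constraint values and derivatives, such as those of [5, 16]. Linear minimization over $S$ would not help, since every nonzero linear function is unbounded below on these sets.

The difficulty does not come from worsening linear independence. Indeed $\mu$, $\rho/\kappa$, $\kappa T$ and $\kappa\epsilon$ can be chosen to depend only on $\gamma/\kappa$ and $\beta$. The same is then true of the angle $\arctan(\mu\rho\epsilon)$ between two active gradients.

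## 3 Finding a Hidden Manifold

We now show that Lemma 2.1 hides essentially as much as possible. Fix a $\kappa$-instance with $\kappa>0$, and data $(x,v)$. We use only Subproblem (1) with $r=2\kappa$ and the given $v$, and we vary its centre.

Put $\ell(p)=-\langle v,p\rangle/(2\kappa)$, and consider the Moreau envelope
$$\phi(c)=\min\{\ell(p)+\tfrac12|p-c|^2:p\in S\}.$$
One query, at $c+v/(2\kappa)$, gives a minimizer $p(c)$. Define
$$a(c)=c-p(c),\qquad w(c)=v+2\kappa a(c)\in N_S(p(c)),\qquad\bar a=\frac{\bar v-v}{2\kappa},\qquad\bar c=\bar x+\bar a .$$
Condition (C) at $(\bar x,\bar v)$ reads
$$\ell(p')\ge\ell(\bar x)+\langle\bar a,p'-\bar x\rangle-\tfrac14|p'-\bar x|^2\qquad(p'\in S).\tag{5}$$

**Lemma 3.1 (Bounding the envelope)** *Write $p=p(c)$ and $a=a(c)$. Then $|p-\bar x|\le4|c-\bar c|$. If $2\kappa|c-\bar c|\le3\delta$, then also:*

*(i) $\ell(p')\ge\ell(p)+\langle a,p'-p\rangle-\frac14|p'-p|^2$ for all $p'\in S$;*

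*(ii) $|p-\bar x|\le2|c-\bar c|$ and $|a-\bar a|\le|c-\bar c|$;*

*(iii) $|\phi(c+\Delta)-\phi(c)-\langle a,\Delta\rangle|\le\frac12|\Delta|^2$ for all $\Delta\in\mathbf R^n$.*

**Proof:** Let $D=p-\bar x$. Optimality of $p$ gives $\ell(p)-\ell(\bar x)\le\langle D,c-\bar x\rangle-\frac12|D|^2$. Together with (5), this yields $\frac14|D|^2\le\langle D,c-\bar c\rangle$, which proves the first claim.

Since $p$ is at least as close as $\bar x$ to the query point,
$$|w(c)|\le|v+2\kappa(c-\bar x)|=|\bar v+2\kappa(c-\bar c)|\le|\bar v|+3\delta .$$
So (C) applies and gives (i).

Adding (i) at $p'=\bar x$ to (5) at $p'=p$ gives $\langle a-\bar a,D\rangle\ge-\frac12|D|^2$. Since $c-\bar c=D+(a-\bar a)$, we obtain $\langle c-\bar c,D\rangle\ge\frac12|D|^2$ and $|c-\bar c|^2\ge|a-\bar a|^2$. This proves (ii).

The upper bound in (iii) follows by using $p$ as a candidate for $\phi(c+\Delta)$. The lower bound follows from (i), which gives, for every $p'\in S$,
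$$\ell(p')+\tfrac12|p'-c-\Delta|^2\ \ge\ \phi(c)+\langle a,\Delta\rangle-\tfrac12|\Delta|^2+\tfrac14|p'-p-2\Delta|^2 .\qquad□$$

We seek a centre at which $|a|$ is small. The search below moves both uphill and downhill on $\phi$. If both paths stay steep, their endpoints reveal a direction towards $\bar x$.

Fix $\eta\in(0,\frac12]$ and a *target* $\tau>0$, and let $K=\lceil2/\eta\rceil$. One *round* from the centre $c$ consists of two steps.

1. Put $c_0^\pm=c$. For $j=0,\dots,K-1$, put
$$c_{j+1}^\pm=c_j^\pm\pm\frac\tau K\,\frac{a(c_j^\pm)}{|a(c_j^\pm)|}.$$
2. Put $q^\pm=c_K^\pm\pm a(c_K^\pm)$ and $d=\frac12(q^++q^-)-c$. Replace $c$ by $c-\frac\eta{32}d$.

The *search* stops as soon as it meets a centre with $|a|\le\tau$, or after $\lceil128/\eta^2\rceil$ rounds. A round uses at most $2K+1$ queries, so the search uses at most $800/\eta^3$.

The next proof combines the completion of squares familiar from smooth interpolation inequalities [22] with a Fejér-type distance argument.

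**Lemma 3.2 (Two-sided search)** *Suppose that $2\kappa\tau\le\delta$ and $|\bar a|\le\eta\tau/10$, and that the initial centre satisfies*
$$|c-\bar x|\le\sqrt2(1-\eta)\tau.\tag{6}$$
*Then the search finds a centre with $|a|\le\tau$ and $|p-\bar x|\le5\tau$.*

**Proof:** Consider a round whose starting centre satisfies (6). All its centres $c_j^\pm$ lie within $\frac52\tau$ of $\bar c$, so all parts of Lemma 3.1 apply to them. In particular they satisfy $|p-\bar x|\le5\tau$ and $|a|\le3\tau$.

Suppose the round is completed, so that $|a|>\tau$ throughout. By Lemma 3.1(iii), each of the $2K$ moves changes $\phi$ in the intended direction by at least $\tau^2/K-\tau^2/(2K^2)$. Hence
$$\phi(c_K^+)-\phi(c_K^-)\ge(2-\eta/2)\tau^2.\tag{7}$$

Write $a^\pm=a(c_K^\pm)$. Apply Lemma 3.1(i) at $c_K^+$ with $p'=\bar x$, and complete the square:
$$\ell(\bar x)\ \ge\ \phi(c_K^+)+\tfrac12|a^+|^2-\tfrac14|q^+-\bar x|^2 .$$
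Apply (5) with $p'=p(c_K^-)=q^-$, using $|\bar a|\,|q^--\bar x|\le\eta\tau^2/2$:
$$\phi(c_K^-)-\tfrac12|a^-|^2\ \ge\ \ell(\bar x)-\tfrac12\eta\tau^2-\tfrac14|q^--\bar x|^2 .$$
Adding these inequalities and using (7) gives
$$\tfrac14\sum_\pm|q^\pm-\bar x|^2\ \ge\ (2-\eta)\tau^2+\tfrac12\sum_\pm|a^\pm|^2 .$$

On the other hand, $|q^\pm-c|^2\le2\tau^2+2|a^\pm|^2$. Expanding about $c$ and using (6) therefore gives
$$\tfrac14\sum_\pm|q^\pm-\bar x|^2\ \le\ \tau^2+\tfrac12\sum_\pm|a^\pm|^2+\langle d,c-\bar x\rangle+(1-\eta)^2\tau^2 .$$
It follows that $\langle d,c-\bar x\rangle\ge\eta(1-\eta)\tau^2\ge\eta\tau^2/2$. Since $|d|\le4\tau$,
$$\Big|c-\frac\eta{32}d-\bar x\Big|^2\le|c-\bar x|^2-\frac{\eta^2\tau^2}{64}.$$
Thus (6) is preserved. Initially $|c-\bar x|^2<2\tau^2$, so fewer than $128/\eta^2$ rounds can be completed. □

Let $\nu_n(\Lambda)$ be the least number of closed unit balls that cover a ball of radius $\Lambda\ge1$ in $\mathbf R^n$. Clearly $\nu_n(1)=1$. By a theorem of Rogers [20], together with the volume bound in small dimensions, $\nu_n(\Lambda)\le Cn^{5/2}\Lambda^n$ for an absolute constant $C$.

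**Theorem 3.3 (A matching rule)** *Let $0<\eta\le\frac12$ and $\kappa,\gamma\ge25/\eta$, and put*
$$\Lambda=\max\Big\{1,\ \frac{\sqrt2\,\kappa}{(1-\eta)^3\gamma}\Big\}.$$
*There is a deterministic rule with loss $\gamma$ that makes at most $1000\,\eta^{-4}\log(10\Lambda)\,\nu_n(\Lambda)$ queries. It needs to know neither $\delta$ nor the error in the data.*

**Proof:** The rule first computes $A=|a(x)|$. If $A>0$, it considers the targets
$$\tau_j=(1-\eta)^jA,\qquad j=1,\dots,\lceil\eta^{-1}\log(10\Lambda)\rceil .$$
For each $j$, it covers the ball of radius $\Lambda\sqrt2(1-\eta)\tau_j$ about $x$ by $\nu_n(\Lambda)$ balls of radius $\sqrt2(1-\eta)\tau_j$. It runs the search with target $\tau_j$ from the centre of each. Among all pairs $(p(c),w(c))$ seen, it selects one nearest to $(x,v)$ and returns its first component. The bound on the number of queries follows by multiplication.

Let $\epsilon=|(x,v)-(\bar x,\bar v)|<\delta/\gamma$, and put $\tau^*=(\gamma-2)\epsilon/(2\kappa+5)$. It suffices to show that some pair seen lies within
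$$(2\kappa+5)\tau^*+\epsilon=(\gamma-1)\epsilon$$
of the data. The selected pair then lies within $\gamma\epsilon<\delta$ of $(\bar x,\bar v)$, and (M) applies.

The first pair lies within $(2\kappa+1)A$ of the data, so we may assume $A>\tau^*$. Lemma 3.1 gives $A\le\epsilon+4|x-\bar c|\le6\epsilon$. Since $\kappa,\gamma\ge50$, it follows that $\tau^*\ge\gamma A/(14\kappa)\ge A/(10\Lambda)$. Hence some target $\tau=\tau_j$ lies in $[(1-\eta)\tau^*,\tau^*]$. Using $\kappa,\gamma\ge25/\eta$, we obtain
$$(1-\eta)\Big(1-\frac\eta5\Big)\frac{\gamma\epsilon}{2\kappa}\ \le\ \tau\ \le\ \frac{\gamma\epsilon}{2\kappa}.$$
These bounds imply
$$2\kappa\tau\le\delta,\qquad|\bar a|\le\frac\epsilon{2\kappa}\le\frac{\eta\tau}{10},\qquad|x-\bar x|\le\epsilon\le\Lambda\sqrt2(1-\eta)\tau .$$
One of the starting centres therefore satisfies (6). Lemma 3.2 supplies a pair with $|w-v|\le2\kappa\tau$ and $|p-x|\le5\tau+\epsilon$, as required. □

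The two corollaries show that Theorem 2.4 has the right threshold and the right base.

**Corollary 3.4 (The threshold)** *Fix $\lambda>0$. If $\lambda>\sqrt2$, then $Q(n,\kappa,\lambda\kappa)$ is bounded uniformly over all $n$ and all sufficiently large $\kappa$. If $\lambda<\sqrt2$, then for every $\kappa>0$ it grows at least exponentially with $n$.*

**Proof:** For the first claim, choose $\eta$ in Theorem 3.3 with $(1-\eta)^3\lambda\ge\sqrt2$, so that $\Lambda=1$. The second claim follows from Theorem 2.4. □

**Corollary 3.5 (The exponential rate)** *For every fixed $\lambda>0$,*
$$\lim_{n,\kappa\to\infty}\big(1+Q(n,\kappa,\lambda\kappa)\big)^{1/n}=\max\{1,\sqrt2/\lambda\}.$$

**Proof:** Theorem 2.4 bounds the lower limit. For the upper limit, apply Theorem 3.3 and Rogers' bound with $\eta$ fixed, and then let $\eta\to0$. □

## 4 Two Examples

It remains to place Subproblem (1) on this scale. We give an upper bound on its loss, followed by two examples showing that the bound is exact. For $r>\kappa$, put
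$$\Gamma(r)=\sqrt{1+r^2}\,\max\Big\{1,\ \frac{\sqrt{1+\kappa^2}}{r-\kappa}\Big\}.$$
For convex sets the following estimate is essentially Minty's parametrization of a monotone graph [13]. For projections onto nonconvex sets, estimates of this kind go back to Federer [6].

**Lemma 4.1 (One step)** *If $r>\kappa$, then Subproblem (1) has loss $\Gamma(r)$.*

**Proof:** Let the error in the data be $\epsilon<\delta/\Gamma(r)$. Let $p$ solve (1), and put
$$w=v+r(x-p),\qquad D=p-\bar x,\qquad W=w-\bar v,\qquad z=W+rD .$$
Then $z=(v-\bar v)+r(x-\bar x)$, so $|z|\le\sqrt{1+r^2}\,\epsilon<\delta$. Comparing $p$ with $\bar x$ gives $|w|\le|\bar v+z|\le|\bar v|+\delta$. Hence (C) yields $\langle W,D\rangle\ge-\kappa|D|^2$. It follows that
$$|D|\le\frac{|z|}{r-\kappa},\qquad|D|^2+|W|^2\le|z|^2+(1+2r\kappa-r^2)|D|^2 .$$
Treating the two signs of $1+2r\kappa-r^2$ separately, we find $|(D,W)|\le\Gamma(r)\epsilon<\delta$. So $p\in\mathcal M$. □

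Both examples extend to higher dimensions by taking a product with a Euclidean space.

**Example 4.2 (A half-line)** Let $S=(-\infty,0]$. It carries two instances with $\delta=1$, valid for every $\kappa\ge0$:

- $(\bar x,\bar v)=(0,1)$, with $\mathcal M=\{0\}$;
- $(\bar x,\bar v)=(-1,0)$, with $\mathcal M=(-\infty,0)$.

The data $(-\frac12,\frac12)$ lie at distance $1/\sqrt2$ from both pairs, and the two manifolds are disjoint. So no rule has loss below $\sqrt2$, even if it knows $S$.

Subproblem (1) returns 0 exactly when $rx+v\ge0$. The line $rx+v=0$ lies at distances $1/\sqrt{1+r^2}$ and $r/\sqrt{1+r^2}$ from the two pairs. Any loss of (1) is therefore at least $\sqrt{1+r^2}\max\{1,1/r\}$. □

**Example 4.3 (A parabola with a corner)** Let $0<\rho<\min\{\kappa,r\}$. For small $b>0$, put
$$S=\{(y,t)\in\mathbf R^2:t\ge-\tfrac\rho2y^2+b^2(y-b)_+\},\qquad\mathcal M=\{(y,-\tfrac\rho2y^2):y<b\},$$
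with $\bar x=0$ and $\bar v=(0,-1)$.

Away from $\mathcal M$, a nonzero normal occurs only where $y\ge b$. It is a positive multiple of some $(\sigma,-1)$ with $|\sigma|\ge\sigma_0:=\rho b-b^2$. Thus (M) holds with
$$\delta=\Big(b^2+\frac{\sigma_0^2}{1+\sigma_0^2}\Big)^{1/2}\sim b\sqrt{1+\rho^2}\qquad(b\to0).$$
Inequality (4) holds with $\rho$ in place of $\rho'$, which gives (C) for small $b$.

The corner $p=(b,-\frac\rho2b^2)$ is not on $\mathcal M$, and $w=(-\rho b,-1)$ is a normal there. For small $b$ we have $\rho|w|<r$, so the same inequality shows that $\mathrm P_S(p+w/r)=\{p\}$. Subproblem (1) therefore fails on all data with $rx+v=rp+w$. The smallest error among such data is
$$\frac{|rp+w-\bar v|}{\sqrt{1+r^2}}\sim\frac{(r-\rho)b}{\sqrt{1+r^2}}.$$
Hence any loss of (1) is at least $\sqrt{1+r^2}\sqrt{1+\rho^2}/(r-\rho)$. □

**Corollary 4.4 (The loss of Hare's subproblem)** *Let $n\ge2$. The least loss of Subproblem (1) on $\kappa$-instances is $\Gamma(r)$ if $r>\kappa$, and it has no finite loss if $0<r\le\kappa$. The best parameter is $r^*=\kappa+\sqrt{1+\kappa^2}$, and*
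$$2\kappa\ \le\ \Gamma(r^*)=\sqrt{1+(r^*)^2}\ \le\ 2\kappa+\sqrt2 .$$
*On convex sets, $r=1$ gives loss $\sqrt2$, and no rule does better.*

**Proof:** Combine Lemma 4.1 with the two examples, letting $\rho$ increase to $\min\{\kappa,r\}$ when $\kappa>0$. The function $\Gamma$ decreases on $(\kappa,r^*]$ and increases afterwards, and $2\kappa\le r^*\le2\kappa+1$. □
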